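\documentclass[11pt,a4paper]{article}
\usepackage[margin=24mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Ent}{\mathsf H}
\newcommand{\F}{\mathbb F_2}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\begin{document}

\begin{center}
{\LARGE\bfseries Capacity Cost of Tracking the Clean Port\\[3pt]
in a Binary Interference Channel\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
In Meng's two-port binary interference channel, causal port selection removes all interference when the clean port is constant during the block. We determine the cost of following a clean port that changes with small probability $\theta$ per slot. Each receiver reads one port per slot, and there is no feedback or receiver cooperation. Without noise, the vanishing-error capacity region is $R_1+\sqrt{2\theta}\,R_2\le1$, $\sqrt{2\theta}\,R_1+R_2\le1$, up to $O(\theta^{2/3}\log(1/\theta))$. Periodic pilots attain this region, and the converse covers every code and every causal policy. With erasures of fixed retention probability $p$, our bounds on the leading loss differ by the factor $\sqrt{2-p}$. With bit errors of probability $\delta$ and no erasures, the sum-capacity loss has order $\sqrt{\theta(1+\delta\log(1/\theta))}$, uniformly for $\delta$ bounded away from $1/2$. This order is attained by a weight constraint on the data, without pilots. Policies that steer from pilots alone exceed the optimal loss by a factor that is unbounded as $\theta\to0$ and then $\delta\to0$. Pilots are therefore first-order optimal on the noiseless channel, but this optimality does not survive small noise.
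\end{abstract}

\section{Introduction}

A receiver that chooses its own observations needs state information before it acts. A decoder, in contrast, may infer the state after the block has ended. The difference disappears from capacity when the state is constant, because it can then be learned once at negligible cost. When the state changes, part of the transmitted signal must keep the receiver informed. This paper measures that part for a binary interference channel.

Meng~\cite{Meng} considers two receivers with two ports each. One port carries the desired bit and the other carries the sum modulo two of both users' bits. An unknown block state decides which is which. Writing
\begin{equation}
 \mathcal R(\alpha)=\{(R_1,R_2)\ge0:\ R_1+\alpha R_2\le1,\ \alpha R_1+R_2\le1\},
 \label{eq:family}
\end{equation}
the fixed-port, open-loop, and causal capacity regions found there are $\mathcal R(1)$, $\mathcal R(1/2)$, and $\mathcal R(0)$. We ask how much of the interference penalty returns under causal observation if the ports exchange roles with probability $\theta$ in each slot. The obstacle is particular to this port family. If the desired user sends independent uniform bits, both ports show independent uniform bits, and the receiver cannot tell that its port has become the wrong one.

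Our main result is that the noiseless capacity region equals $\mathcal R(\sqrt{2\theta})$ up to $O(\theta^{2/3}\log(1/\theta))$. The sum capacity is thus $2-2\sqrt{2\theta}+o(\sqrt\theta)$. The construction is elementary. One pilot in every $L$ slots costs $1/L$, and an average delay of $L/2$ after each change costs about $\theta L/2$. The substance of the theorem is that no code improves this balance, including its constant. Every reliable code already contains redundancy to repair the slots read on the wrong port, and one might expect that redundancy to reveal changes as well. The converse shows that it cannot serve both purposes.

The argument has three parts. An identity divides the rate loss into a diagnostic term and a repair term. An entropy inequality shows that $x$ bits of diagnostic redundancy expose a change with probability at most about $x$, unless false alarms are frequent. A quadratic inequality then shows that no placement of this redundancy gives a smaller leading delay than evenly spaced whole bits.

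The same outer bound applies to noisy ports. Erasures preserve the order $\sqrt\theta$, although our constants then differ by $\sqrt{2-p}$. Bit errors of probability $\delta$, bounded away from $1/2$, change the order to $\sqrt{\theta(1+\delta\log(1/\theta))}$. For small fixed $\delta>0$ and $\theta\to0$, pilots cease to be optimal. It is more efficient to require a slight excess of zeros in every frame of data.

The closest earlier results are~\cite{Meng} and its multiple-access companion~\cite{MengMAC}. Both assume a block-constant state. In the latter, erasure flags identify the state without pilots, and an evolving state is mentioned as outside the analysis. Square-root balances are familiar for prescribed schemes, including Young's checkpoint interval~\cite{Young} and the pilot overhead of Jindal and Lozano~\cite{JL}. These do not bound arbitrary codes. Kumar, Chamberland, and Huff~\cite{KCH} study antenna switching over Markov channels for random linear codes with acknowledgments. Seo and Lim~\cite{SL} trade rate against change-detection delay when the detector knows the message and the data channel does not depend on the state. Weinberger and Merhav~\cite{WM} test between two channels from a complete coded block. In the present problem the message is unknown, the test is sequential, and its outcome selects the channel that carries the remaining data.

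\section{Markov Port States and Causal Policies}

\subsection{Channel Model and Error Criterion}

Let $H_0$ be a uniform bit and $H_t=H_{t-1}\oplus F_t$, where the changes $F_t$ are Bernoulli$(\theta)$ and $0<\theta<1/2$. User $i$ encodes a uniform message $M_i$ into $U_i^n\in\F^n$ without feedback. Receiver $i$ chooses its port $S_{i,t}\in\{0,1\}$ from its own past record. Put $W_{i,t}=H_t\oplus S_{i,t}$, so that $W_{i,t}=1$ indicates the wrong port. For $j\ne i$, the selected port produces
\begin{equation}
 U_{i,t}\oplus W_{i,t}U_{j,t}\oplus N_{i,t},
 \qquad N_{i,t}\sim\operatorname{Bernoulli}(\delta),\quad 0\le\delta<1/2.
\end{equation}
This bit is retained if $E_{i,t}=1$ and is replaced by an erasure symbol otherwise, where $E_{i,t}$ is Bernoulli$(p)$ and $0<p\le1$. The messages, $H_0$, all variables $F_t,N_{i,t},E_{i,t}$, and the collection of random seeds are mutually independent. Setting $\theta=\delta=0$ gives the channel of~\cite{Meng}. We impose no switching budget, since the number of state changes now grows with $n$.

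Each decoder uses its complete local record. Let $\mathcal C(\theta,p,\delta)$ be the closure of the rate pairs achievable with vanishing average joint error, and let $C_\Sigma(\theta,p,\delta)$ be its largest sum rate. The blocklength tends to infinity before $\theta$ tends to zero.

A scheme is \emph{pilot-driven} if there is a set of slots in which both transmitted symbols are fixed independently of the messages, and all port choices depend on the outputs only through those slots. Its data code and final decoders are unrestricted.

Logarithms have base two. We write $\Ent$ for entropy, $h$ for binary entropy, $d(\cdot\Vert\cdot)$ for binary divergence, and $c=1-h(\delta)$. An interference-free link has capacity $pc$. We use the standard bounds
\begin{equation}
 \frac{\mu^2}{2\ln2}\le1-h\Bigl(\frac{1+\mu}2\Bigr)\le\mu^2,
 \qquad h(q)\le2\sqrt{q(1-q)}.
 \label{eq:standard}
\end{equation}

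\subsection{A Random Coding Bound}

Both constructions below use the following accounting. For a retention pattern $e\in\{0,1\}^n$, let $|e|$ be its weight.

\head{Lemma 1 (Rate of a tracking protocol).}
For each $n$, fix a codeword law on $\F^n$ and a port policy for each receiver. Suppose that the restriction of a random codeword to the slots retained by $e$ takes each value with probability at most $2^{-|e|+r_n(e)}$. Suppose also that, with independent codewords of this law, for every $\eta>0$ and $i=1,2$,
\[
 r_n(E_i^n)\le n(r+\eta),\qquad
 \sum_tE_{i,t}W_{i,t}\le n(\omega+\eta)
\]
with probability tending to one. If $R=pc-r-\omega-h(\theta)\ge0$, then $(R,R)\in\mathcal C(\theta,p,\delta)$.

\begin{proof}
Draw all codewords independently, and take $\eta$ small. A decoder with pattern $e$ enumerates the state sequences having at most $n(\theta+\eta)$ changes. Together with its own ports, each sequence determines the wrong-port slots. It keeps the sequences with at most $n(\omega+\eta)$ retained wrong-port slots and enumerates all interfering bits in those slots. It also enumerates the noise patterns of weight at most $(\delta+\eta)|e|$ on the retained slots. Each choice gives one candidate for the retained part of its codeword. The resulting list has size at most
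\[
 2^{\,1+nh(\theta+\eta)+n(\omega+\eta)+|e|h(\delta+\eta)}
\]
and contains the true value with probability tending to one. Every other codeword is independent of the record and matches a given candidate with probability at most $2^{-|e|+r_n(e)}$. Since $|E_i^n|/n\to p$, a union bound followed by $\eta\to0$ proves the claim.
\end{proof}

For comparison, suppose that a noiseless receiver without erasures could read both ports. Their sum would reveal the interfering bit, so only the state sequence would need to be enumerated. Uniform codewords would then achieve $1-h(\theta)$ per user. A loss of order $\sqrt\theta$ is therefore a consequence of having to choose one port in advance.

\section{Entropy Cost of Port Diagnosis}

Given the interfering bits, a change of state translates the observed word. We bound the probability of detecting a translation by the entropy deficit of that word.

Call $(\kappa,\Lambda)$, with $\kappa>0$ and $\Lambda\ge1$, \emph{admissible} if
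\begin{equation}
 \Pr\{V\oplus z\in A\}\le\kappa\,[m-\Ent(V)]+\Lambda\Pr\{V\in A\}
 \label{eq:test}
\end{equation}
for all $m\ge0$, $z\in\F^m$, $A\subseteq\F^m$, and $V=\xi\oplus N$. Here $\xi$ is any random vector in $\F^m$, and $N$ is independent of $\xi$ with independent Bernoulli$(\delta)$ coordinates. Call the pair \emph{pilot-admissible} if \eqref{eq:test} holds whenever membership in $A$ depends only on coordinates at which $\xi$ is constant.

\head{Lemma 2 (Detection bounds).}
Let $0<\gamma\le1/2$ and $\lambda\ge1$.
\begin{itemize}
\item[(a)] For every $\delta$, the pair $\kappa=1/\log(2-\gamma)$, $\Lambda=\kappa\log(1/\gamma)$ is admissible.
\item[(b)] For $\delta>0$, the pair $\kappa=16/(\delta\lambda)$, $\Lambda=2^{\lambda+1}$ is admissible.
\item[(c)] For $\delta>0$, the pair $\kappa=\log(1/\delta)/(c\lambda)$, $\Lambda=2^{\lambda+1}$ is pilot-admissible.
\end{itemize}

\begin{proof}
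Let $P$ and $Q$ be the laws of $V$ and $V\oplus z$. Both have deficit $\Delta=m-\Ent(V)$.

(a) Put $B=A\oplus z$. Define $g=2-\gamma$ on $B\setminus A$, $g=\gamma$ on $A\setminus B$, and $g=1$ elsewhere. Since $|A|=|B|$, the function $2^{-m}g$ is a probability mass function. Nonnegativity of $D(P\Vert2^{-m}g)$ gives
\[
 \Delta\ge P(B\setminus A)\log(2-\gamma)-P(A\setminus B)\log(1/\gamma).
\]
Thus $P(B\setminus A)\le\kappa\Delta+\Lambda P(A\setminus B)$. Add $P(A\cap B)$ and use $\Lambda\ge1$ and $P(B)=Q(A)$.

(b) We first prove
\begin{equation}
 D(Q\Vert P)\le16\Delta/\delta,
 \label{eq:divergence}
\end{equation}
using sequential maximal coupling in the manner of Marton~\cite{Marton}. Construct $V'\sim Q$ from $V$ one coordinate at a time. Let $a_t$ be the conditional probability of a one under $P$ after the prefix $V^{t-1}$, and let $b_t$ be the corresponding probability under $Q$ after $V'^{\,t-1}$. Both lie in $[\delta,1-\delta]$. If $b_t\ge a_t$, copy $V_t$ but change a zero to a one with probability $f_t=(b_t-a_t)/(1-a_t)$. Otherwise, change a one to a zero with probability $f_t=(a_t-b_t)/a_t$. These choices use fresh randomness. Hence $V'^{\,t-1}$ carries no information on $V_t$ beyond $V^{t-1}$, and $V'$ has law $Q$.

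In the first case, put $u=1-2a_t$ and $v=2b_t-1$. Then $f_t=(u+v)/(1+u)$, which is at most $u+v$ if $u\ge0$ and at most $v$ if $u<0$. The second case is symmetric. By \eqref{eq:standard},
\[
 f_t^2\le\bigl(|2a_t-1|+|2b_t-1|\bigr)^2
 \le(4\ln2)\,[2-h(a_t)-h(b_t)].
\]
Given $(\xi,V^{t-1},V'^{\,t-1})$, the bit $V_t\oplus\xi_t$ is Bernoulli$(\delta)$. The bit $V'_t\oplus\xi_t$ is therefore Bernoulli$(\delta_t)$ with $|\delta_t-\delta|\le f_t$. Data processing, the chain rule, and convexity in the omitted variable $V^{t-1}$ give
\[
 D(Q\Vert P)\le D(P_{\xi V'}\Vert P_{\xi V})
 \le\sum_t\E\,d(\delta_t\Vert\delta)
 \le\sum_t\frac{\E f_t^2}{\delta(1-\delta)\ln2}.
\]
The last step is the $\chi^2$ bound on divergence. Each of $\sum_t\E[1-h(a_t)]$ and $\sum_t\E[1-h(b_t)]$ equals $\Delta$, so \eqref{eq:divergence} follows. The variational formula for divergence, applied to $\lambda\ind_A$, now gives
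\begin{equation}
 \lambda Q(A)\le D(Q\Vert P)+\log\bigl(1+2^\lambda P(A)\bigr)
 \le D(Q\Vert P)+2^{\lambda+1}P(A).
 \label{eq:variational}
\end{equation}
Division by $\lambda\ge1$ proves (b).

(c) If $\xi$ has $k$ constant coordinates, then $\Delta\ge kc$. The divergence between the marginals of $Q$ and $P$ on those coordinates is at most $k\,d(1-\delta\Vert\delta)\le k\log(1/\delta)$. Apply \eqref{eq:variational} to these marginals.
\end{proof}

\section{An Outer Bound for Causal Port Tracking}

Let $\iota(q)=h\bigl(q(1-\delta)+(1-q)\delta\bigr)-h(\delta)$ be the information carried by a Bernoulli$(q)$ bit through the noise. Concavity and \eqref{eq:standard} give $\iota(q)\ge2c\min\{q,1-q\}\ge c\,h(q)^2/2$. Thus
\begin{equation}
 \iota(q)\ge\Psi(h(q))
 \label{eq:psi}
\end{equation}
holds with $\Psi(x)=cx^2/2$ for every $\delta$, and with $\Psi(x)=x$ when $\delta=0$. Either applicable choice may be used below.

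\head{Proposition 1 (Tracking outer bound).}
Let $(\kappa,\Lambda)$ be admissible, let $\varepsilon>0$, and let $T$ be a positive integer with $\Lambda\theta T\le1-\theta$. Put
\[
 \vartheta=\theta(1-\theta)^{T-1},\qquad
 \beta=3(1+\Lambda)\theta T/\varepsilon.
\]
If $(R_1,R_2)\in\mathcal C(\theta,p,\delta)$ and $\rho=pc-R_1$, then $\rho\ge0$ and
\begin{equation}
 (1+\beta)\rho\ge
 \sqrt{\frac{2\vartheta}{p\kappa}}
 \Bigl[\Psi\bigl((R_2-\rho)_+\bigr)-3\varepsilon\Bigr]
 -\frac1{\kappa T}-4\theta\sqrt{\frac{T(1-p)}p}.
 \label{eq:outer}
\end{equation}
The same holds with the users interchanged. For rates achieved by pilot-driven schemes, a pilot-admissible pair suffices.

\medskip
The proof occupies the rest of this section.

\subsection{Separation of Diagnosis and Repair}

Fix seed values whose error is no larger than the average, and append fewer than $T$ idle slots so that $T$ divides $n$. Until the last step of the proof, condition on receiver~1's retention pattern $E_1^n=e$. Define
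\begin{gather*}
 X_t=e_tU_{1,t},\qquad Z_t=e_tU_{2,t},\qquad N_t=e_tN_{1,t},\qquad W_t=W_{1,t},\\
 V_t=X_t\oplus N_t,\qquad Y_t=V_t\oplus W_tZ_t.
\end{gather*}
The receiver's record is equivalent to $Y$, and its port at time $t$ is a function of $Y^{t-1}$. The sequences $X,Z,N$ and $H=(H_0,\ldots,H_n)$ are independent. The information loss is
\[
 \ell=c|e|-I(X;Y\mid H).
\]
Given $(X,Z,H)$, the sequences $Y$ and $N$ determine each other. Hence $I(X,Z;Y\mid H)\le c|e|$, and independence of the inputs yields
\begin{equation}
 0\le I(Z;Y\mid H)\le I(Z;Y\mid X,H)\le\ell.
 \label{eq:leak}
\end{equation}

Divide the block into frames of length $T$. The subscript $[b]$ denotes frame $b$, while $<b$ and $>b$ denote all earlier and later frames. We include $H_0$ in $H_{<b}$. Set
\begin{gather*}
 G_b=(Y_{<b},H_{<b},Z_{\ge b}),\qquad
 D_b=|e_{[b]}|-\Ent(V_{[b]}\mid G_b),\\
 J_b=I(X;Z_{[b]}\mid Y_{\le b},Z_{>b},H).
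\end{gather*}
The deficit $D_b$ is the redundancy available for diagnosis in frame $b$. The term $J_b$ measures the information hidden by that frame's interference, which must be repaired elsewhere. The conditioning reveals the present and future interference but withholds its past. Revealing the past as well would count repair redundancy as diagnostic redundancy.

Two facts will be used repeatedly. First, the changes and noise in frames $\ge b$ are independent of $(X,Z,Y_{<b},H_{<b})$. Second, given $G_b$ and $F_{[b]}$, the words $V_{[b]}$ and $Y_{[b]}$ determine each other slot by slot, because each port depends only on earlier outputs.

\head{Lemma 3 (Loss identity).}
For every code and causal policy, $\ell=\sum_b(D_b+J_b)$.

\begin{proof}
We use the telescoping that underlies the Csisz\'ar sum identity~\cite{CK}. Let $\Phi_b=I(X;Y_{\le b},Z_{>b}\mid H)$, so that $\Phi_0=0$ and $\Phi_{n/T}=I(X;Y\mid H)$. Two expansions of $I(X;Y_{\le b},Z_{\ge b}\mid H)$ give
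\[
 \Phi_b+J_b=\Phi_{b-1}+I(X;Y_{[b]}\mid Y_{<b},Z_{\ge b},H).
\]
By the two facts above, the last term equals
\[
 I(X;V_{[b]}\mid G_b)=\Ent(V_{[b]}\mid G_b)-|e_{[b]}|h(\delta)=c|e_{[b]}|-D_b.
\]
Sum over $b$.
\end{proof}

\subsection{Information Lost on the Wrong Port}

A wrong-port slot is costly only if its interfering bit is uncertain. For $t$ in frame $b$, put
\[
 \mathcal K_t=(Y_{<b},H_{<b},Z_{t+1}^n),\qquad
 q_t=\Pr\{Z_t=1\mid\mathcal K_t\},\qquad
 w_t=\bigl(\iota(q_t)-3\varepsilon\bigr)_+.
\]
The weight $w_t$ is a function of $G_b$ and satisfies $0\le w_t\le e_t$. The chain rule in reverse time and \eqref{eq:leak} show that
\begin{equation}
 \sum_t\E h(q_t)\ge\Ent(Z\mid Y,H)\ge\Ent(Z)-\ell.
 \label{eq:weights}
\end{equation}
For a change pattern $f\in\{0,1\}^T$, let $J_b(f)$ be the information $J_b$ conditioned on $F_{[b]}=f$, and let
\[
 \Omega_b(f)=\E\Bigl[\sum_{t\in[b]}w_tW_t\Bigm|F_{[b]}=f\Bigr].
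\]

\head{Lemma 4 (Repair cost).}
For every $f$, we have $J_b(f)\ge\Omega_b(f)-3D_b/\varepsilon$.

\begin{proof}
We first record the continuity bound
\begin{equation}
 |h(a)-h(q)|\le2\sqrt{d(a\Vert q)}\le\varepsilon+d(a\Vert q)/\varepsilon.
 \label{eq:continuity}
\end{equation}
Write $a=\sin^2\phi$ and $q=\sin^2\phi'$, with angles in $[0,\pi/2]$. For $x=\ln\cot\phi$, the derivative of $h(\sin^2\phi)$ is $2x/(\ln2\cosh x)$, of magnitude at most $\sqrt2/\ln2$. Jensen's inequality gives $d(a\Vert q)\ge-2\log\cos(\phi-\phi')\ge(\phi-\phi')^2/\ln2$. Since $2/\ln2<4$, this proves \eqref{eq:continuity}. By data processing, the bound also holds with $\iota$ in place of $h$.

Now condition on $F_{[b]}=f$, which leaves $q_t$ unchanged. Later changes are independent of all variables involved, so
\[
 J_b(f)=\sum_{t\in[b]}I(X;Z_t\mid\mathcal K_t,Y_{[b]}).
\]
Let $q_t^-$ and $q_t^+$ be the probabilities of $Z_t=1$ given $(\mathcal K_t,Y^{t-1})$ and $(\mathcal K_t,Y_{[b]})$, respectively. The event $O_t=\{W_t=1,\ w_t>0\}$ is determined by $(\mathcal K_t,Y^{t-1})$. On this event, slot $t$ is retained and $X_t\oplus Y_t=Z_t\oplus N_t$. Moreover, $N_t$ is independent of $(Z_t,\mathcal K_t,Y^{t-1})$. If $O_t$ has positive probability, it follows that
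\begin{align*}
 \Ent(Z_t\mid X,\mathcal K_t,Y_{[b]},O_t)
 &\le\Ent(Z_t\mid Z_t\oplus N_t,\mathcal K_t,Y^{t-1},O_t)\\
 &=\E[h(q_t^-)-\iota(q_t^-)\mid O_t].
\end{align*}
Discard the nonnegative information on the complement of $O_t$, and apply \eqref{eq:continuity} three times:
\begin{align*}
 I(X;Z_t\mid\mathcal K_t,Y_{[b]})
 &\ge\E\,\ind_{O_t}\bigl[h(q_t^+)-h(q_t^-)+\iota(q_t^-)\bigr]\\
 &\ge\E[w_tW_t]-\frac{\E\,d(q_t^+\Vert q_t)+2\E\,d(q_t^-\Vert q_t)}{\varepsilon}.
\end{align*}
Both expected divergences are at most $I(Z_t;Y_{[b]}\mid\mathcal K_t)$. Finally,
\[
 \sum_{t\in[b]}I(Z_t;Y_{[b]}\mid\mathcal K_t)
 =I(Z_{[b]};Y_{[b]}\mid Y_{<b},H_{<b},Z_{>b})
 \le|e_{[b]}|-\Ent(Y_{[b]}\mid G_b)=D_b.\qedhere
\]
\end{proof}

\subsection{Delay after a State Change}

Write $f=0$ for a frame without a change, and $f=\tau$ for a single change in its $\tau$th slot. Let $\Delta_b$ be the deficit of $V_{[b]}$ conditional on the realized value of $G_b$, so that $\E\Delta_b=D_b$. Put
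\[
 \bar w_b=\sum_{t\in[b]}w_t,\qquad
 \Gamma_b=\max_I\Bigl|\sum_{t\in I}(e_t-p)\Bigr|,
\]
where $I$ ranges over the intervals in frame $b$.

\head{Lemma 5 (Delay bound).}
If $(\kappa,\Lambda)$ is admissible, or if it is pilot-admissible and the scheme is pilot-driven, then
\[
 \sum_{\tau=1}^T\Omega_b(\tau)+\Lambda T\,\Omega_b(0)
 \ge\E\frac{\bar w_b^{\,2}}{2p(1+\kappa\Delta_b)}-\frac{T\Gamma_b}p.
\]

\begin{proof}
Fix the value of $G_b$ and number the slots of the frame $1,\ldots,T$. The weights and the interfering word $z$ are now fixed. The law of $V=V_{[b]}$ does not depend on $f$. The cumulative deficits
\[
 \varphi_t=\sum_{s<t}e_s-\Ent(V^{t-1})
\]
are nondecreasing and lie in $[0,\Delta_b]$.

Without a change, the policy gives $W_t=\chi_t(V)$ for a binary function $\chi_t$ of the first $t-1$ coordinates. Set $z^{(\tau)}_s=z_s\ind\{s\ge\tau\}$. A change at $\tau$ produces exactly the outputs and ports that the word $V\oplus z^{(\tau)}$ would produce without a change. For $t\ge\tau$, it therefore gives $W_t=1-\chi_t(V\oplus z^{(\tau)})$.

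Condition on $V^{\tau-1}$. The retained coordinates in $[\tau,t-1]$ still consist of an input plus independent noise. Apply \eqref{eq:test} to these coordinates with $A=\{\chi_t=1\}$. In a pilot-driven scheme, $\chi_t$ depends only on pilot coordinates, so pilot-admissibility is enough. Averaging over $V^{\tau-1}$ yields
\[
 \Pr\{W_t=1\mid f=\tau\}+\Lambda\Pr\{W_t=1\mid f=0\}
 \ge k_{\tau t}:=\bigl(1-\kappa|\varphi_t-\varphi_\tau|\bigr)_+.
\]
Multiply by $w_t$ and sum over $\tau\le t$. The conditional version of the left side of the lemma is thus at least $\sum_tw_t\sum_{\tau\le t}k_{\tau t}$.

For fixed $t$ and $u\in[0,1]$, the set $\{\tau\le t:k_{\tau t}>u\}$ is an interval. Integration over $u$ gives $\sum_{\tau\le t}(e_\tau-p)k_{\tau t}\le\Gamma_b$. Since $e_\tau\ge w_\tau$ and the kernel $k$ is symmetric,
\[
 p\sum_tw_t\sum_{\tau\le t}k_{\tau t}
 \ge\frac12\sum_{\tau,t}w_\tau w_tk_{\tau t}-T\Gamma_b.
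\]
It remains to bound the double sum, which we do by the sliding-window count of Erd\H{o}s and Tur\'an~\cite{ET}. The function
\[
 \psi(x)=\sum_tw_t\ind\{\kappa\varphi_t\le x\le\kappa\varphi_t+1\}
\]
is supported in $[0,1+\kappa\Delta_b]$ and has integral $\bar w_b$. By the Cauchy--Schwarz inequality,
\[
 \sum_{\tau,t}w_\tau w_tk_{\tau t}=\int\psi^2\ge\frac{\bar w_b^{\,2}}{1+\kappa\Delta_b}.
\]
Average over $G_b$.
\end{proof}

\subsection{Combination of the Two Costs}

\begin{proof}[Proof of Proposition 1]
Each single-change pattern has probability $\vartheta$. The empty pattern has probability $(1-\theta)^T\ge\Lambda T\vartheta$. Since every $J_b(f)$ is nonnegative, Lemmas~4 and~5 give
\[
 J_b\ge\vartheta\Bigl[\sum_{\tau=1}^TJ_b(\tau)+\Lambda TJ_b(0)\Bigr]
 \ge\E\frac{\vartheta\,\bar w_b^{\,2}}{2p(1+\kappa\Delta_b)}
 -\frac{\theta T\Gamma_b}p-\beta D_b.
\]
Add $D_b=\E[(1+\kappa\Delta_b)/\kappa]-1/\kappa$ and apply the arithmetic--geometric mean inequality inside the expectation. Summation over frames and Lemma~3, which also gives $\sum_bD_b\le\ell$, yield
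\begin{equation}
 (1+\beta)\ell\ge\sqrt{\frac{2\vartheta}{p\kappa}}\sum_t\E w_t
 -\frac n{\kappa T}-\frac{\theta T}p\sum_b\Gamma_b.
 \label{eq:finite}
\end{equation}

Now average over $e$. Each interval sum is a difference of two partial sums, so Doob's $L^2$ inequality gives $\E\Gamma_b\le4\sqrt{Tp(1-p)}$. Fano's inequality at receiver~1 gives $0\le\E\ell\le n\rho+o(n)$. Given $M_1$, the states, and its own noise and retention pattern, receiver~2's record is a function of the retained symbols of $U_2^n$. The two receivers' patterns have the same law, so Fano's inequality at receiver~2 gives $\Ent(Z\mid E_1^n)\ge nR_2-o(n)$. Equations \eqref{eq:psi} and \eqref{eq:weights}, together with convexity and monotonicity of $\Psi$, now show that
\[
 \frac1n\sum_t\E w_t\ge\Psi\bigl((R_2-\rho)_+\bigr)-3\varepsilon-o(1).
\]
Divide \eqref{eq:finite} by $n$ and let $n\to\infty$. The resulting inequality passes to the closure by continuity.
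\end{proof}

\section{Capacity of the Noiseless Channel and Bounds with Erasures}

\head{Theorem 1 (Capacity region under rare state changes).}
Let $\delta=0$, fix $p\in(0,1]$, and put $\alpha=\sqrt{2\theta/p}$. There is a constant $K$, depending only on $p$, such that for all sufficiently small $\theta$,
\begin{equation}
 \Bigl(1-K\theta\log\frac1\theta\Bigr)\,p\,\mathcal R\bigl(\sqrt{2-p}\;\alpha\bigr)
 \ \subseteq\ \mathcal C(\theta,p,0)\ \subseteq\
 \Bigl(1+K\theta^{2/3}\log\frac1\theta\Bigr)\,p\,\mathcal R(\alpha).
 \label{eq:region}
\end{equation}
For $p=1$, both bounds are dilates of $\mathcal R(\sqrt{2\theta})$, and
\begin{equation}
 C_\Sigma(\theta,1,0)=2-2\sqrt{2\theta}+O\bigl(\theta^{2/3}\log(1/\theta)\bigr).
\end{equation}
The inner bound is achieved by periodic pilots and time sharing with single-user transmission.

\subsection{Evaluation of the Outer Bound}

In Proposition~1, take $\Psi(x)=x$,
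\begin{equation}
 T=\lceil\theta^{-2/3}\rceil,\qquad\varepsilon=\theta^{1/6},
 \label{eq:parameters}
\end{equation}
and the pair of Lemma~2(a) with $\gamma=\theta$. Then $\kappa=1+O(\theta)$ and $\Lambda=O(\log(1/\theta))$, so $\Lambda\theta T\to0$ and $\beta=O(\theta^{1/6}\log(1/\theta))$. The leading square root in \eqref{eq:outer} equals $\alpha(1-O(\theta^{1/3}))$. Since $R_2\le1$,
\[
 (1+\beta+\alpha)\rho\ge\alpha R_2-O(\theta^{2/3}).
\]
Hence $R_1+\alpha R_2\le p+O(\theta^{2/3}\log(1/\theta))$. Interchanging the users proves the right inclusion in \eqref{eq:region}.

\subsection{Periodic Pilot Coding}

Both users send 1 in every $L$th slot and independent uniform bits elsewhere. A retained pilot at time $s$ reads $1\oplus W_{i,s}$. The receiver switches after reading a pilot as 0 and otherwise holds its port. It thus uses port $H_s$ through the next retained pilot. Lemma~1 applies with $r=p/L$.

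Successive retained pilots delimit independent cycles of length $LG$, where $G$ is geometric with $\E G=1/p$ and $\E G^2=(2-p)/p^2$. In the $k$th slot of a cycle, $W_{i,t}$ is at most the number of changes since the cycle began, which has mean $k\theta$. Data slots are retained independently with probability $p$, and the only retained pilot is the last slot. The mean number of retained wrong-port slots per cycle is therefore at most $\theta\,\E[p(LG)^2/2+LG]$. By the renewal--reward theorem we may take
\[
 \omega=\frac{\theta L(2-p)}2+\theta.
\]
With $L=\bigl\lceil\sqrt{2p/((2-p)\theta)}\,\bigr\rceil$, both users achieve
\begin{equation}
 p-\sqrt{2p(2-p)\theta}-2\theta-h(\theta)
 =\frac p{1+\sqrt{2-p}\;\alpha}-O\Bigl(\theta\log\frac1\theta\Bigr).
\end{equation}
The points $(p,0)$ and $(0,p)$ are achieved when one user sends zeros. For $0\le a\le1$, the region $\mathcal R(a)$ is the convex hull of the origin, $(1,0)$, $(0,1)$, and $(1,1)/(1+a)$. Time sharing proves the left inclusion and completes the proof of Theorem~1.

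In this construction, each receiver switches at most once more than the number of state changes. Theorem~1 therefore also holds under that budget, which extends the one-switch budget of~\cite{Meng}.

\section{Capacity Bounds under Bit Errors}

With bit errors, one pilot no longer identifies the state. A test must also keep false alarms rare, because a false switch has the same effect as an actual change. Let $C_\Sigma^{\rm pilot}$ denote the sum capacity of pilot-driven schemes.

\head{Theorem 2 (Tracking loss with noisy ports).}
Let $p=1$ and fix $0<\delta_0<1/2$. There are positive constants $K_1,K_2,\theta_0$, depending only on $\delta_0$, such that for $0<\theta\le\theta_0$ and $0\le\delta\le\delta_0$,
\begin{equation}
 K_1\sqrt{\theta\Bigl(1+\delta\log\frac1\theta\Bigr)}
 \le2c-C_\Sigma(\theta,1,\delta)
 \le K_2\sqrt{\theta\Bigl(1+\delta\log\frac1\theta\Bigr)}.
 \label{eq:noisy}
\end{equation}
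If in addition $\delta>0$, then
\begin{equation}
 2c-C_\Sigma^{\rm pilot}(\theta,1,\delta)
 \ge K_1\sqrt{\frac{\theta\log(1/\theta)}{\log(1/\delta)}}.
 \label{eq:pilot-loss}
\end{equation}
Consequently, for $0<\delta\le\delta_0$,
\[
 \liminf_{\theta\to0}\frac{2c-C_\Sigma^{\rm pilot}}{2c-C_\Sigma}
 \ge\frac{K_1}{K_2\sqrt{\delta\log(1/\delta)}},
\]
and the right side tends to infinity as $\delta\to0$.

\medskip
Throughout the proof, $\theta$ is small in terms of $\delta_0$ alone.

\subsection{Lower Bounds on the Loss}

Take an achievable pair and write $s=2c-R_1-R_2$. With $\rho=c-R_1$, we have $0\le\rho\le s$ and $R_2-\rho=c-s$. Use Proposition~1 with $\Psi(x)=cx^2/2$, the parameters \eqref{eq:parameters}, and a pair from Lemma~2 with
\[
 \gamma=\tfrac12,\qquad\lambda=\tfrac1{12}\log(1/\theta).
\]
All three pairs satisfy $\Lambda\le2\theta^{-1/12}$ and $1/\kappa\le\lambda$. For small $\theta$ we therefore have $\Lambda\theta T\le1-\theta$, $\beta\le1$, $\vartheta\ge\theta/2$, and $3\varepsilon\le c^3/16$. If $s\le c/2$, then $\Psi(c-s)\ge c^3/8$, and \eqref{eq:outer} gives
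\[
 2s\ge\sqrt{\frac\theta\kappa}\Bigl(\frac{c^3}{16}-\theta^{1/6}\sqrt\lambda\Bigr).
\]
Thus $s\ge(c^3/64)\sqrt{\theta/\kappa}$ for small $\theta$. This also holds if $s>c/2$, since $\theta\lambda\to0$. Taking the better of pairs (a) and (b), or (a) alone when $\delta=0$, proves the left inequality in \eqref{eq:noisy}. For pilot-driven schemes, pair (c) proves \eqref{eq:pilot-loss}.

\subsection{Weight-Constrained Coding}

The construction restricts the composition of each frame, as do the subblock codes of~\cite{TMV} used for change detection in~\cite{SL}. Here the constraint supplies a test that needs no knowledge of the codeword. Put
\[
 \nu=1+\delta\log\frac1\theta,\qquad
 L=\bigl\lceil\sqrt{\nu/\theta}\,\bigr\rceil,\qquad
 a=\frac{8\sqrt\nu}{1-2\delta},\qquad u=4\sqrt{\nu L}.
\]
For small $\theta$, we have $81a^4\le L$, $\theta L\le3/8$, and $3u/8\ge\ln(1/\theta)$. For $x\in\F^L$, let $\sigma(x)=\sum_t(-1)^{x_t}$. Each codeword consists of independent frames, uniform on
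\[
 \mathcal A=\{x:a\sqrt L\le\sigma(x)\le3a\sqrt L\}.
\]
A receiver holds its port during a frame and then switches if the received word $y$ satisfies $\sigma(y)<u$.

First consider the redundancy. Independent signs of mean $2a/\sqrt L$ give $\mathcal A$ probability at least $1/2$, by Chebyshev's inequality. Their divergence from uniform signs is at most $4a^2$, by \eqref{eq:standard}. Data processing for the indicator of $\mathcal A$ gives $\frac12\log(2^L/|\mathcal A|)-1\le4a^2$. We may therefore take
\[
 r=(8a^2+2)/L.
\]

Next suppose that the port is clean throughout a frame. Given the transmitted word, $\sigma(y)$ is a sum of independent signs with mean at least $(1-2\delta)a\sqrt L=2u$ and variance at most $4\delta L$. The centered terms are bounded by 2. Bernstein's inequality bounds the probability of a false switch by
\[
 \exp\Bigl(-\frac{u^2}{8\delta L+4u/3}\Bigr)
 \le\exp\bigl(-\min\{\nu/\delta,\,3u/8\}\bigr)\le\theta,
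\]
where $\nu/0=\infty$.

Suppose instead that the port is wrong throughout the frame. A uniform word $x\in\mathcal A$ is exchangeable, so the mean product of two distinct signs is
\[
 \zeta=\frac{\E\,\sigma(x)^2-L}{L(L-1)}\in\Bigl[0,\frac{9a^2}L\Bigr].
\]
Each received sign is the product of a desired sign, an interfering sign, and a noise sign. These three sequences are independent, whence
\[
 \E\,\sigma(y)^2\le L+L^2\zeta^2\le L+81a^4\le2L.
\]
The receiver fails to switch with probability at most $2L/u^2\le1/8$.

Let $B_k$ indicate that the port used in frame $k$ differs from the state just before that frame. The symbols, noise, and changes are fresh in each frame, so $(B_k)$ is a time-homogeneous Markov chain. Its transition probability from 0 to 1 is at most $\theta L+\theta$. Its transition probability from 1 to 0 is at least $7/8-\theta L\ge1/2$. The long-run fraction of frames with $B_k=1$ is consequently at most $2\theta(L+1)$. A wrong-port slot lies either in such a frame or in a frame containing a change. Lemma~1 thus applies with $\omega=5\theta L$. The loss per user is at most
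\[
 \frac{8a^2+2}L+5\theta L+h(\theta)=O\bigl(\sqrt{\theta\nu}\bigr),
\]
with a constant depending only on $\delta_0$. This completes the proof of Theorem~2.

The gain over pilots comes from the lower limit on $\sigma(x)$. Since every transmitted frame satisfies it, only the noise can cause a false alarm, and the noise contributes variance of order $\delta L$. A test with false-alarm probability $\theta$ then costs $O(1+\delta\log(1/\theta))$ bits.

\section{Conclusion}

When the clean port of the noiseless binary interference channel changes with small probability $\theta$, the causal capacity region is $\mathcal R(\sqrt{2\theta})$ up to $O(\theta^{2/3}\log(1/\theta))$. It belongs to the same family as the three block-state regions, with a coefficient set by the rate of change. The converse separates the redundancy that exposes a change from the redundancy that repairs its effect. Periodic pilots optimize their sum to first order among all codes and causal policies.

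Noise alters both the cost and the appropriate signal. Fixed bit-error probability raises the order of the loss to $\sqrt{\theta\log(1/\theta)}$, and weight constraints outperform pilot-driven tracking when that probability is small and $\theta\to0$. The exact leading constant remains undetermined for $p<1$ and for $\delta>0$. With erasures alone, the gap is the factor $\sqrt{2-p}$, which is less than $1.05$ at $p=0.9$.

\begin{thebibliography}{99}\small
\bibitem{Meng} X.~Meng, ``Interference-free capacity of a binary interference channel with causal observation,'' arXiv:2609.22389, 2026.
\bibitem{MengMAC} X.~Meng, ``Capacity of a mixed multiple-access channel with causal observation,'' arXiv:2609.22391, 2026.
\bibitem{Young} J.~W. Young, ``A first order approximation to the optimum checkpoint interval,'' \emph{Commun. ACM}, vol.~17, no.~9, 1974.
\bibitem{JL} N.~Jindal and A.~Lozano, ``Optimum pilot overhead in wireless communication: A unified treatment of continuous and block-fading channels,'' arXiv:0903.1379, 2009.
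\bibitem{KCH} S.~Kumar, J.-F. Chamberland, and G.~H. Huff, ``Reconfigurable antennas, preemptive switching and virtual channel management,'' arXiv:1211.6024, 2012.
\bibitem{SL} D.~Seo and S.~H. Lim, ``On the fundamental tradeoff of joint communication and quickest change detection with state-independent data channels,'' arXiv:2401.12499, 2024.
\bibitem{WM} N.~Weinberger and N.~Merhav, ``Channel detection in coded communication,'' arXiv:1509.01806, 2015.
\bibitem{Marton} K.~Marton, ``Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration,'' \emph{Ann. Probab.}, vol.~24, no.~2, 1996.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.
\bibitem{ET} P.~Erd\H{o}s and P.~Tur\'an, ``On a problem of Sidon in additive number theory, and on some related problems,'' \emph{J. London Math. Soc.}, vol.~16, 1941.
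\bibitem{TMV} A.~Tandon, M.~Motani, and L.~R. Varshney, ``Subblock-constrained codes for real-time simultaneous energy and information transfer,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016.
\end{thebibliography}
\end{document}
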